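# LESS THAN ONE VECTOR: ACCELERATED FULL-RANK FINE-TUNING OF QUADRATIC LOSSES WITHOUT STORING AN ITERATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low-rank adapters save memory but cannot represent a full-rank update. Hybrid methods such as LMAO recover full rank by spending extra passes and repeatedly rewriting the dense weights. We study how far extra passes can replace memory for strongly convex quadratic losses, which include linearized fine-tuning with squared loss and weight decay. Let the weights be $m\times n$, let $\kappa$ be the condition number, and let passes be exact.

For every fixed ratio $r/n>0$, we give a randomized algorithm that evaluates only rank-$r$ adapters on frozen weights. It stores $O(mr)$ words and polylogarithmically many further bits, and it streams out the full-rank optimum after $\widetilde O(\sqrt\kappa)$ backward passes. The degree of the hidden polylogarithm grows with $n/r$. Thus positive definite systems can be solved at nearly the conjugate gradient rate in an arbitrarily small fixed fraction of one vector of workspace.

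Given a buffer that holds the answer at logarithmic precision, and read-only random bits, polylogarithmically many further bits suffice. The cost is then $\widetilde O(mn\sqrt\kappa)$ forward passes, or $\widetilde O((n/r)\sqrt\kappa)$ backward passes of any rank $r$. Neither result assumes spectral decay or a low-rank solution.

## 1 INTRODUCTION

Memory often determines which models can be fine-tuned. Low-Rank Adaptation (LoRA) (Hu et al., 2022) freezes a weight matrix $W_0\in\mathbb R^{m\times n}$ and trains a product $BA$ of rank $r$. It therefore cannot reach an optimum of higher rank. MeZO (Malladi et al., 2023) updates all $d=mn$ weights in place, but each step reveals only one directional derivative.

Zhang et al. (2026) combine the two in LMAO, which uses three forward passes and one low-rank backward pass per iteration. Their premise is that extra passes can buy full-rank fine-tuning at the memory cost of LoRA. This raises a quantitative question: can that trade retain the speed of the best full-memory optimizer?

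Two obstacles appear already for quadratic losses. Acceleration normally stores a dense momentum vector. More basically, an iterative method stores its iterate, and the iterate is dense.

In this paper, we remove both obstacles for strongly convex quadratics with exact passes. Our method, ROFL (Resolvents Obtained From Low-rank passes), uses four registers of about $d/K$ numbers each and never forms an iterate. Table 1 compares it with the alternatives.

Table 1: Strongly convex quadratics, for fixed $K\asymp n/r$. Polylogarithmic factors in the pass counts are omitted.

| Method | Writable working memory | Backward passes |
|---|---|---|
| Block coordinate descent | one dense vector | $\kappa$ |
| Nesterov, conjugate gradients | two or more dense vectors | $\sqrt\kappa$ |
| Blockwise repeated squaring | $O(d/K)$ words | $\kappa^{O(\log K)}$ |
| **ROFL (Theorem 4.9)** | $O(d/K)$ words | $\sqrt\kappa$ |

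The exponent $1/2$ is optimal in high dimension, even for randomized methods with full gradients and unlimited memory (Simchowitz, 2018).

The overhead of ROFL grows quickly with $n/r$. Theorem 4.10 covers small ranks, and forward passes alone, by borrowing the registers from the output buffer and restoring them bit for bit. Proposition 4.11 shows that the frozen-weight result cannot extend to all smooth strongly convex losses.

## 2 RELATED WORK

**Memory-Efficient Fine-Tuning.** Chains of merged adapters (Malinovsky et al., 2024) and hybrid zeroth- and first-order methods (Zhang et al., 2026; Ma et al., 2026) accumulate a dense iterate. Accelerated random-direction and random-subspace methods (Nesterov & Spokoiny, 2017; Omiya et al., 2026) also maintain a second dense sequence.

**Optimization with Limited Memory.** Memory–query trade-offs for convex optimization concern memory large enough to hold the answer (Woodworth & Srebro, 2019; Marsden et al., 2022; Menart et al., 2026). Over-relaxation accelerates with one vector, but its guarantee requires a consistently ordered matrix (Young, 1954). Below one vector, parallel inversion (Csanky, 1976) yields polylogarithmic space and quasipolynomial time. Blockwise recursion, as used for connectivity by Barnes et al. (1998), yields the third row of Table 1. We know of no earlier solver for general positive definite systems that keeps the exponent $1/2$ in this regime.

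**Borrowed Registers and Preconditioning.** Our product rule is due to Ben-Or & Cleve (1992). Computing in occupied memory is the catalytic model of Buhrman et al. (2014). Uncomputation is due to Bennett (1973), and Cook & Pyne (2025) extract information from the difference of two catalytic runs. Identity (3) below is a form of balancing preconditioning (Mandel, 1993), with a random coarse space as in Nyström preconditioning (Frangella et al., 2023). Recursive preconditioning appears in Spielman & Teng (2006) and Dereziński & Sidford (2025). The new ingredient is a decomposition by eigenvalue count that confines every long recurrence to short vectors.

## 3 METHODOLOGY

### 3.1 Preliminaries

**Passes.** A forward pass at $W$ returns the loss $\mathcal L(W)$. A rank-$r$ backward pass at $(W,A,B)$, with $A\in\mathbb R^{r\times n}$ and $B\in\mathbb R^{m\times r}$, returns $GA^\top$ and $B^\top G$, where $G=\nabla\mathcal L(W+BA)$. Passes are exact and use the whole training set.

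**Memory.** We count all writable storage of the optimizer, including scratch space. We exclude the frozen model, the data and the activations inside a pass. A *streamed* output is written once and never read.

### 3.2 Resolvents Obtained From Low-rank Passes

Write the Hessian as $H+\mu I$ with $H\succeq0$, and define

$$R_\lambda=\lambda(H+\lambda I)^{-1}.$$

The optimum is obtained by applying $-R_\mu/\mu$ to the initial gradient. ROFL constructs $R_\mu$ from $R_1$ by lowering $\lambda$ in stages. Three observations make this efficient.

1. If few eigenvalues lie between $\theta\lambda$ and $\lambda$, the ill-conditioned part of that stage is a small linear system. Solving it takes about $\theta^{-1/2}$ applications of $R_\lambda$.
2. There are only $d$ eigenvalues, so $O(K)$ stages suffice. Their factors $\theta^{-1/2}$ multiply to $\sqrt\kappa$.
3. Separate registers for all stages would again total a dense vector. By linearity, an inner stage can work in the occupied registers of an outer stage and then restore them.

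Algorithm 1 summarizes the method. Values of $\lambda$ retained in line 5 are called *anchors*. Programs are generated recursively from the list of anchors and are never stored.

**Algorithm 1** ROFL

```
Input: passes, condition number κ, block count K, accuracy ε, failure probability δ
 1: Draw the seed of the sketch Ω                        ▷ Lemma 4.5
 2: λ ← 1;  Prog ← Neumann series for R_1;  e ← Trace(Prog)
 3: for λ' = 1/2, 1/4, ..., 1/κ do
 4:     Prog' ← BandStep(Prog, λ'/λ);  e' ← Trace(Prog')   ▷ Lemma 4.7
 5:     if e − e' > 2γ then (λ, Prog, e) ← (λ', Prog', e')
 6: end for
 7: Let M be −κ times the matrix implemented by Prog'
 8: for i = 1, ..., K do
 9:     Set the four registers y1, y2, y3, y4 to zero
10:     for j = 1, ..., K:  y2 += g_j;  y1 += M_ij y2;  y2 −= g_j
11:     Output y1 as block i of the update
12: end for
```

Here $g_j$ is block $j$ of the initial gradient. `Trace` averages randomly sampled diagonal entries, and $\gamma=\Theta(1/K)$ is fixed in Appendix A.7.

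## 4 THEORY

We identify an update $X\in\mathbb R^{m\times n}$ with a vector $x\in\mathbb R^d$ and consider

$$\min_X\ \mathcal L(W_0+X).\tag{1}$$

**Assumption 4.1** (Quadratic loss). *The loss is*

$$\mathcal L(W_0+X)=\mathcal L(W_0)+g^\top x+\tfrac12x^\top(H+\mu I)x,\qquad 0\preceq H\preceq I,\quad \mu=1/\kappa,$$

*where $\kappa\ge2$ is a known power of two. Moreover, $|\mathcal L(W_0)|\le1$, and the minimizer $x^*=-\kappa R_\mu g$ satisfies $\|x^*\|_\infty\le1$.*

The numerical bounds are normalizations. For $\varepsilon,\delta\in(0,1/2]$ and an integer $K\ge C_0$, where $C_0$ is a large absolute integer, put

$$\ell=\left\lceil\log_2\frac{d\kappa}{\varepsilon\delta}+K\log_2^2K\right\rceil .$$

A *word* has $O(\ell)$ bits, with an absolute constant. Split the coordinates into $K$ blocks. Let $s$ be the larger of $C_0\ell$ and the largest block size. Pad each block to size $s$ with coordinates on which $H$ and $g$ vanish. Set $\bar d=Ks$ and $k=\lfloor s/C_0\rfloor$. The algorithm uses a sketch $\Omega\in\mathbb R^{\bar d\times s}$.

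**Part of Register Programs.** We first describe computations that restore their own workspace.

**Definition 4.2.** *A program acts on $y_1,\dots,y_4\in\mathbb R^s$ by instructions $y_a\mathrel{+}=Ey_{a'}$ with $a\ne a'$. Here $E$ is a multiple of $I$ or, up to sign, an $s\times s$ block of $H$, $\Omega$ or $\Omega^\top$. The program implements $M$ if its net effect is $y_1\mathrel{+}=My_2$ for all initial contents. Its length is its number of instructions. Its gain is the largest operator norm of a prefix or the inverse of a prefix. A block matrix has cost $(T,\Gamma)$ if each block has a program of length at most $T$ and gain at most $\Gamma$.*

Length will bound the number of passes, and gain will bound the required precision.

**Lemma 4.3** (Block arithmetic). *Let $M,N$ have at most $K$ block rows and columns, cost $(T,\Gamma)$, and norms at most $\nu$, where $\nu\ge2$.*

1. *The matrices $-M$, $M^\top$, $M+N$ and $MN$, when defined, have cost $(4KT,(K\nu)^{O(1)}\Gamma)$.*
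2. *If $\tau\ge2$ and $\|M^t\|\le2$ for all $t\le\tau$, then these powers and $\sum_{t<\tau}M^t$ have cost $(\tau^{O(\log K)}T,\tau^{O(\log K)}\Gamma)$.*

High-degree polynomials are expensive under this rule. For a single block, their cost is linear in the degree.

**Lemma 4.4** (Small inverse). *Let $M$ be symmetric and $s\times s$, with cost $(T,\Gamma)$ and $\sigma I\preceq M\preceq2I$. For $\sigma,\zeta\in(0,1/2]$, some matrix within $\zeta$ of $M^{-1}$ has cost $(O(\tau T),\tau^{O(1)}\Gamma)$, where $\tau=O(\sigma^{-1/2}\log(1/(\sigma\zeta)))$.*

**Part of Spectral Bands.** We next reduce each stage to one small inverse. Fix an orthonormal eigenbasis of $H$, ordered by eigenvalue.

**Lemma 4.5** (Sketch). *Let the entries of $\sqrt{\bar d}\,\Omega$ be $12\ell$-wise independent uniform signs. With probability at least $1-\delta/4$,*

$$\tfrac12I\preceq\Omega^\top\Omega\preceq\tfrac32I,\qquad V^\top\Omega\Omega^\top V\succeq\tfrac1{2K}I\tag{2}$$

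*for every matrix $V$ of $k$ consecutive eigenvectors.*

**Lemma 4.6** (Band identity). *Assume (2). Let $0<\theta\le1/2$, and suppose that $H$ has at most $k$ eigenvalues in $(2\theta\lambda,\lambda)$. With $R=R_\lambda$ and $q=\lceil\log_2(1/\theta)\rceil$, define*

$$P=\theta I+R^q(I-R),\qquad Q=\Omega(\Omega^\top P\Omega)^{-1}\Omega^\top,$$

$$D=\theta^{-1}(P-PQP)+\Omega\Omega^\top,\qquad N=I-(1-\theta)R,\qquad Z=I+R^qP^{-1}.$$

*Then*

$$P^{-1}=Q+\theta^{-1}(I-QP)D^{-1}(I-PQ),\tag{3}$$

$$R_{\theta\lambda}=\theta RZ(NZ)^{-1},\tag{4}$$

*and*

$$\tfrac\theta2I\preceq\Omega^\top P\Omega\preceq\tfrac32I,\qquad \tfrac12I\preceq D\preceq24KI,\qquad \tfrac1{4q}I\preceq NZ\preceq2I.\tag{5}$$

Only the three matrices in (5) need to be inverted. The first is small, and the other two are well conditioned.

**Lemma 4.7** (Band step). *There is an absolute constant $C_2$ with the following property. Assume the hypotheses of Lemma 4.6 and $\theta\ge1/\kappa$. Let a symmetric $\widetilde R$ have cost $(T,\Gamma)$ and satisfy $\|\widetilde R-R_\lambda\|\le\zeta$, where $2^{-C_1\ell}\le\zeta\le(\theta/\ell)^{C_2}$. Then a symmetric matrix within $(\ell/\theta)^{C_2}\zeta$ of $R_{\theta\lambda}$ has cost*

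$$\left(\theta^{-1/2}\ell^{O(\log K)}T,\ \ \theta^{-O(1)}\ell^{O(\log K)}\Gamma\right).$$

*The implied constants may depend on $C_1$, but $C_2$ does not.*

**Full-Rank Optimization.** Algorithm 1 finds suitable bands without knowing the spectrum.

**Lemma 4.8** (Anchors). *With probability at least $1-\delta/2$, Algorithm 1 creates $O(K)$ anchors, all its programs have cost $(\sqrt\kappa\,\ell^{O(K\log K)},2^{O(\ell)})$, and the matrix in line 7 satisfies $\|Mg-x^*\|\le\varepsilon/2$.*

**Theorem 4.9** (Frozen weights). *Under Assumption 4.1, let $2\le r\le n$ and $K=\max(C_0,\lceil3n/r\rceil)$. With probability at least $1-\delta$, Algorithm 1 streams an update $\widehat X$ with $\|\widehat X-X^*\|_F\le\varepsilon$ using*

$$\sqrt\kappa\;\ell^{O(K\log K)}$$

*rank-$r$ backward passes. Alternatively, it uses $d$ times this many forward passes and no backward pass. Every pass is made at $W_0$ plus a matrix of rank at most $r$. The working memory is $O(mr)$ words and $\ell^{O(1)}$ bits, including the random seed.*

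Taking $m=1$ gives the statement for linear systems. For fixed $K$, a positive definite system with read-only coefficients is solved with $O(d/K)$ words and polylogarithmically many bits, in $\widetilde O(\sqrt\kappa)$ sweeps over the matrix.

The next theorem uses a dense buffer, but only the one that finally holds the answer.

**Theorem 4.10** (Answer-sized memory). *There is an absolute constant $C$ with the following property. Under Assumption 4.1, let a readable buffer have $d$ cells of $b$ bits. Put $\ell_0=b+\log_2(d\kappa/\delta)$, and suppose $b\ge C\log_2^2\ell_0$. Allow read-only random bits and passes at points decoded from the buffer.*

*With probability at least $1-\delta$, an algorithm using $\ell_0^{O(1)}$ further bits leaves in the buffer a vector $\hat x$ with $\|\hat x-x^*\|_\infty\le2^{3-b}$. For some $K=O(\ell_0/b)$ and any $1\le r\le n$, it uses either*

$$d\sqrt\kappa\;\ell_0^{O(K\log K)}\ \text{ forward passes}\qquad\text{or}\qquad\frac nr\sqrt\kappa\;\ell_0^{O(K\log K)}\ \text{ rank-}r\text{ backward passes}.$$

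*In the second case, the output of the current pass is not counted as memory. The overhead is polylogarithmic whenever $b\ge c\log(d\kappa/\delta)$ for a fixed $c>0$.*

Some restriction on the loss is necessary in Theorem 4.9.

**Proposition 4.11.** *Let $m=n$ and $r\le n/2$. There are two smooth strongly convex losses of condition number at most 3 whose values and gradients agree at every update of rank at most $r$. One has minimizer $I$, and the minimizer of the other is at distance $\Omega(\|I\|_F)$ from $I$.*

All proofs are in the appendix.

## 5 CONCLUSION

For strongly convex quadratic losses, extra passes can replace both the momentum vector and the iterate while preserving the optimal exponent of $\kappa$. These are complexity results, and we make no claim of practical speed: the polylogarithmic factors are large, and the passes must be exact. It remains open whether the dependence on $n/r$ in Theorem 4.9 can be reduced substantially, and whether minibatch noise can be tolerated.

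## REFERENCES

A. Achille, A. Golatkar, A. Ravichandran, M. Polito, and S. Soatto. LQF: Linear quadratic fine-tuning. *CVPR*, 2021.

G. Barnes, J. Buss, W. Ruzzo, and B. Schieber. A sublinear space, polynomial time algorithm for directed s-t connectivity. *SIAM J. Comput.*, 1998.

M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.*, 1992.

C. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.*, 1973.

H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman. Computing with a full memory: Catalytic space. *STOC*, 2014.

J. Cook and E. Pyne. Efficient catalytic graph algorithms. Preprint, 2025.

L. Csanky. Fast parallel matrix inversion algorithms. *SIAM J. Comput.*, 1976.

M. Dereziński and A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724, 2025.

Z. Frangella, J. Tropp, and M. Udell. Randomized Nyström preconditioning. *SIAM J. Matrix Anal. Appl.*, 2023.

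E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

S. Ma, P. Yu, and H. Huang. New hybrid fine-tuning paradigm for LLMs: Algorithm design and convergence analysis framework. arXiv:2604.09940, 2026.

G. Malinovsky et al. Randomized asymmetric chain of LoRA. arXiv:2410.08305, 2024.

S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

J. Mandel. Balancing domain decomposition. *Commun. Numer. Methods Eng.*, 1993.

A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

M. Menart, A. Nikolov, and O. Shamir. Stronger memory-query tradeoffs for convex optimization. arXiv:2607.24827, 2026.

Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.

G. Omiya, P.-L. Poirion, and A. Takeda. Randomized subspace Nesterov accelerated gradient. arXiv:2605.00740, 2026.

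M. Simchowitz. On the randomized complexity of minimizing a convex quadratic function. Preprint, 2018.

D. Spielman and S.-H. Teng. Nearly-linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. arXiv:cs/0607105, 2006.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

B. Woodworth and N. Srebro. Open problem: The oracle complexity of convex optimization with limited memory. *COLT*, 2019.

D. Young. Iterative methods for solving partial difference equations of elliptic type. *Trans. Amer. Math. Soc.*, 1954.

J. Zhang, Y. Bai, H. Zhang, T. Chen, Z. Liu, Z. Xu, Y. Chang, and B. Gu. Three forward, one backward: Memory-efficient full-rank fine-tuning of large models via extra forward passes. 2026.

## APPENDIX

## A CONVERGENCE ANALYSIS

### A.1 Symbol Specification

| Symbol | Meaning |
|---|---|
| $K,\ s,\ \bar d$ | Number of blocks, block size, padded dimension |
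| $k$ | Largest eigenvalue count allowed in a band |
| $R_\lambda$ | The scaled resolvent $\lambda(H+\lambda I)^{-1}$ |
| $T,\ \Gamma$ | Length and gain of a program |

In linearized fine-tuning (Achille et al., 2021), $H$ is the Gram matrix of the network Jacobian and $\mu$ is the weight decay.

Unmarked norms are Euclidean or spectral. The definition of $\ell$ gives $K\le\ell$, $\kappa\le2^\ell$ and $\bar d\le4^\ell$. Since $\ell\ge K\log_2^2K$, we also have $\ell/\log_2\ell\ge\frac13K\log_2K$. Hence

$$\ell^{O(K\log K)}=2^{O(\ell)}.\tag{6}$$

### A.2 Proof of Lemma 4.3

*Proof.* By renaming registers, a program can act on any ordered pair of them. We use one rule for gains. Suppose a program concatenates subprograms of gain at most $\Gamma$. Suppose also that the cumulative maps at the ends of these subprograms, and their inverses, have norm at most $\beta\ge1$. Then its gain is at most $\beta\Gamma$.

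Reversing a program and negating its instructions implements $-M$. Reversing it and transposing its instructions implements $M^\top$, after renaming registers. In both cases, each new prefix is, up to transposition, a product of an old prefix and the whole map, with one factor inverted. The gain is therefore at most $(1+\nu)\Gamma$. Concatenation implements sums.

For block $(i,j)$ of $MN$, run the following for each intermediate block index $h$:

$$y_3\mathrel{+}=N_{hj}y_2,\qquad y_1\mathrel{+}=M_{ih}y_3,\qquad y_3\mathrel{-}=N_{hj}y_2,\qquad y_1\mathrel{-}=M_{ih}y_3.$$

These four calls add $M_{ih}N_{hj}y_2$ to $y_1$ and restore everything else. Between calls, the cumulative map and its inverse have norm at most $(1+K\nu^2)(1+\nu)^3$. This proves part 1.

For part 2, apply part 1 with $\nu=2$ to $M^t=M^{\lceil t/2\rceil}M^{\lfloor t/2\rfloor}$. The recursion has depth at most $\lceil\log_2\tau\rceil$, and each level multiplies length and gain by $K^{O(1)}$. Concatenating the powers multiplies both by a further $O(\tau)$. □

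### A.3 Proof of Lemma 4.4

*Proof.* Put $Y=M-\sigma I$, and let $\rho\in(0,1)$ solve $\rho+\rho^{-1}=2+\sigma$. Then $\rho\ge1/3$ and $(1-\rho)^2=\sigma\rho\ge\sigma/3$. The Chebyshev polynomials of the second kind satisfy

$$\sum_{t\ge0}U_t(z)\rho^t=(1-2\rho z+\rho^2)^{-1},\qquad |U_t(z)|\le t+1\quad(|z|\le1).$$

Therefore

$$M^{-1}=\sum_{t\ge1}\rho^tU_{t-1}(I-Y/2).$$

Let $G$ be the sum of the first $\tau$ terms. Its error is at most $\sum_{t>\tau}t\rho^t\le\zeta$ for the stated $\tau$.

Define a program $\Pi$ as follows. For $t=1,\dots,\tau$, perform

$$y_3\mathrel{+}=y_4,\qquad y_1\mathrel{+}=\rho^ty_3,\qquad y_4\mathrel{-}=Yy_3.$$

Then undo the updates of $y_3$ and $y_4$ in reverse order. Successive values of $y_3$ obey the recurrence $y_3^{(t+1)}=(2I-Y)y_3^{(t)}-y_3^{(t-1)}$. Starting from $(y_3,y_4)=(0,v)$, step $t$ thus gives $y_3=U_{t-1}(I-Y/2)v$.

By linearity, the net effect of $\Pi$ is $y_1\mathrel{+}=Fy_3+Gy_4$ for some matrix $F$. Hence the sequence

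$$y_4\mathrel{+}=y_2,\qquad \Pi,\qquad y_4\mathrel{-}=y_2,\qquad \Pi^{-1}$$

implements $G$, with length $O(\tau T)$.

On each eigenvector of $Y$, one step acts on $(y_3,y_4)$ by a $2\times2$ matrix with bounded entries, determinant 1 and trace in $[0,2]$. Its eigenvalues have modulus one, so its Schur form shows that its powers $\pm t$ have norm $O(t)$. The register $y_1$ only accumulates $O(\tau)$ such terms. Between subprograms, the cumulative map and its inverse therefore have norm $\tau^{O(1)}$. The gain rule of A.2 completes the proof. □

### A.4 Proof of Lemma 4.5

*Proof.* We use Theorem 4.6.1 of Vershynin (2018). If $G$ is $n_1\times n_2$ with independent, centered, isotropic rows of bounded sub-Gaussian norm, then its singular values lie in $\sqrt{n_1}\pm C(\sqrt{n_2}+t)$ with probability at least $1-2e^{-t^2}$.

Integrating this tail bound gives an absolute $c>0$ such that $E=G^\top G/n_1-I$ satisfies

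$$\mathbb E\|E\|^p\le4^{-p}\qquad\text{whenever } n_2+p\le cn_1.$$

Take $p=6\ell$ and, for now, fully independent signs. For large $C_0$, the bound applies to both $G=\sqrt{\bar d}\,\Omega$ and $G=\sqrt{\bar d}\,\Omega^\top V$. It gives $\mathbb E\operatorname{tr}E^p\le\bar d\,4^{-p}$.

This trace is a polynomial of degree $2p$ in the signs, so its expectation is unchanged under $12\ell$-wise independence. Since $p$ is even, Markov's inequality yields $\Pr(\|E\|>1/2)\le\bar d\,2^{-p}$. A union bound over at most $\bar d+1$ matrices gives failure probability at most $2^{1-2\ell}\le\delta/4$. □

Such signs are obtained from a random polynomial of degree less than $12\ell$ over a binary field of size $2^{O(\ell)}$. The seed has $O(\ell^2)$ bits.

### A.5 Proof of Lemma 4.6

*Proof.* An eigenvalue $h$ of $H$ gives the eigenvalue $a=\lambda/(h+\lambda)$ of $R$. We have $\theta I\preceq P\preceq I$, which gives the first bound in (5).

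If $h\ge\lambda$, then $a^q\le\theta$. If $h\le2\theta\lambda$, then $1-a\le2\theta$. Let $V$ consist of $k$ consecutive eigenvectors that include all the remaining ones. Then

$$z^\top Pz\le3\theta\|z\|^2\qquad\text{whenever }V^\top z=0.$$

Put $S=P-PQP$. Minimizing a quadratic gives

$$z^\top Sz=\min_y\,(z-\Omega y)^\top P(z-\Omega y).$$

By (2), some $y$ satisfies $V^\top\Omega y=V^\top z$ and $\|y\|^2\le2K\|z\|^2$. For this $y$,

$$\|z-\Omega y\|^2\le(2+6K)\|z\|^2\le8K\|z\|^2,$$

so $S\preceq24K\theta I$. Also $S\Omega=0$, and $S\succeq\theta I$ on the orthogonal complement of the range of $\Omega$.

Consequently $D$ equals $\Omega\Omega^\top$ on that range and $S/\theta$ on its complement. This proves the second bound in (5), and also $SD^{-1}S=\theta S$. Since $I-QP=P^{-1}S$,

$$\theta^{-1}(I-QP)D^{-1}(I-PQ)=P^{-1}SP^{-1}=P^{-1}-Q,$$

which is (3).

The matrices $N$ and $Z$ are functions of $H$. Write $\beta=1-a$. The corresponding eigenvalue of $N$ is $\nu=\beta+\theta a$, and

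$$\max(\beta,\theta)\le\nu\le\min(1,\beta+\theta).$$

The eigenvalue of $NZ$ is

$$\nu+\frac{\nu a^q}{\theta+a^q\beta}.$$

Both terms are at most 1. If $\beta\ge1/(2q)$, the first is at least $1/(2q)$. Otherwise $a^q\ge1/2$, and the second is at least $1/4$. This proves the last bound in (5).

Finally, $N=(H+\theta\lambda I)(H+\lambda I)^{-1}$. Hence $\theta RZ(NZ)^{-1}=\theta RN^{-1}=R_{\theta\lambda}$, which is (4). □

### A.6 Proof of Lemma 4.7

*Proof.* Evaluate the formulas of Lemma 4.6 with $\widetilde R$ in place of $R$, obtaining $P^{-1}$ from (3). Approximate each of the three inverses in (5) to error $\zeta$. Average the final matrix with its transpose. Apart from the inverses and the power $\widetilde R^q$, this takes an absolute number of operations from Lemma 4.3(1).

*Error.* Since $q,K\le\ell$, every exact matrix and scalar in these formulas has norm $(\ell/\theta)^{O(1)}$. We have $\|\widetilde R^t\|\le2$ for $t\le q$, and $\|\widetilde R^q-R^q\|\le2q\zeta$. Each sum or product enlarges errors by at most a factor $(\ell/\theta)^{O(1)}$. The same holds for inversion, because

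$$\|\widetilde M^{-1}-M^{-1}\|\le2\|M^{-1}\|^2\|\widetilde M-M\|\qquad\text{if }\|\widetilde M-M\|\le\frac1{2\|M^{-1}\|}.$$

Induction over the operations bounds every error by $(\ell/\theta)^{C'}\zeta$, with $C'$ absolute. Choose $C_2$ sufficiently larger than $C'$. The hypothesis on $\zeta$ then ensures that every matrix to be inverted has error at most half the least eigenvalue of its exact counterpart, as the induction requires.

*Cost.* The computed $\Omega^\top P\Omega$ is symmetric, with spectrum in $[\theta/4,2]$. Lemma 4.4 applies with $\tau=O(\theta^{-1/2}\ell)$.

Each of the other two exact matrices satisfies $\alpha I\preceq M\preceq\beta I$ with $\beta/\alpha=O(\ell)$. Its computed version satisfies $\|I-\widetilde M/\beta\|\le1-\alpha/(2\beta)$. Thus $O(\ell^2)$ terms of the series $\beta^{-1}\sum_t(I-\widetilde M/\beta)^t$ suffice. By Lemma 4.3(2), these two series and the power $\widetilde R^q$ each multiply length and gain by $\ell^{O(\log K)}$.

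Each remaining operation multiplies length by at most $4K$ and gain by $(\ell/\theta)^{O(1)}$. The factor $\theta^{-1/2}$ enters the length only once, which gives the stated cost. □

### A.7 Proof of Lemma 4.8

*Proof.* Assume (2). Let $e(\lambda)=\operatorname{tr}R_\lambda/\bar d\in[0,1]$ and $\gamma=k/(32\bar d)=\Theta(1/K)$. For $\lambda'\le\lambda/2$,

$$\frac\lambda{h+\lambda}-\frac{\lambda'}{h+\lambda'}=\frac{h}{h+\lambda'}\cdot\frac{\lambda-\lambda'}{h+\lambda}.$$

This is nonnegative for all $h\ge0$ and at least $1/8$ for $h\in[\lambda',\lambda]$. Therefore

$$\#\{\text{eigenvalues in }[\lambda',\lambda]\}\le8\bar d\,\bigl(e(\lambda)-e(\lambda')\bigr).\tag{7}$$

`Trace` samples $O(\ell/\gamma^2)$ uniform diagonal positions. It obtains each entry by running a diagonal block program on a unit vector. Exact entries lie in $[0,1]$. By Hoeffding's inequality, with probability at least $1-\delta/4$, all of the at most $\ell+1$ exact sample means are within $\gamma/4$ of their expectations. While the computed entries have error at most $\gamma/4$, all trace estimates have error at most $\gamma/2$.

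We verify the loop by induction. When $\lambda'$ is processed, either the anchor is $\lambda=2\lambda'$, or the test in line 5 failed at $2\lambda'$. In the first case, the interval $(2\lambda',\lambda)$ is empty. In the second, $e(\lambda)-e(2\lambda')\le3\gamma$, so by (7) the interval contains at most $24\bar d\gamma\le k$ eigenvalues. The band hypothesis therefore holds. Every new anchor lowers $e$ by more than $\gamma$, so at most $1/\gamma$ are created.

Each program thus arises from the initial one through $J=O(K)$ band steps, with $\prod_j\theta_j\ge1/\kappa$. Compute $R_1=(I+H)^{-1}$ to error $2^{-C_1\ell}$ by a Neumann series. Its length and gain are $\ell^{O(\log K)}$. By (6), all later errors are at most

$$2^{-C_1\ell}\kappa^{C_2}\ell^{C_2J}\le2^{-(C_1-C_3)\ell},$$

where $C_3$ does not depend on $C_1$. Choose the absolute constant $C_1$ so that this is below $\gamma/8$, $(\kappa\ell)^{-C_2}$ and $\varepsilon/(4\kappa\sqrt d)$. This closes the induction. It also gives $\|Mg-x^*\|\le\varepsilon/2$, since $\|g\|\le2\sqrt d$.

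Multiplying the costs in Lemma 4.7 gives length $\sqrt\kappa\,\ell^{O(K\log K)}$ and gain $\kappa^{O(1)}\ell^{O(K\log K)}=2^{O(\ell)}$. Multiplication by $-\kappa$ preserves both bounds. □

### A.8 Proof of Theorem 4.9

*Proof.* Take the blocks to be $K$ groups of at most $\lceil n/K\rceil\le\lfloor r/2\rfloor$ columns. Then $s=O(mr+\ell)$.

*Passes.* Let $E_i$ consist of the columns of $I_n$ in group $i$. To compute $H_{ij}v$, regard $v$ as a matrix with $m$ rows and take

$$A=\begin{bmatrix}E_i^\top\\E_j^\top\end{bmatrix},\qquad B=\begin{bmatrix}0&v\end{bmatrix}.$$

The backward pass at $(W_0,A,B)$ contains $g_i+(H+\mu I)_{ij}v$. The pass with $B=0$ contains $g_i$. Hence two backward passes execute one instruction.

For forward passes, write $f(x)=\mathcal L(W_0+X)$ and extend $v$ by zero. For a coordinate vector $e_t$,

$$e_t^\top(H+\mu I)v=f(v+e_t)-f(v)-f(e_t)+f(0),\qquad e_t^\top g=\tfrac12\bigl(f(e_t)-f(-e_t)\bigr).$$

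All these updates have rank at most $r$, and $O(d)$ forward passes execute one instruction. Algorithm 1 runs $\ell^{O(1)}$ block programs, so Lemma 4.8 gives both pass counts.

*Precision.* Regard line 10 as a single program with $2K$ additive inputs $\pm g_j$. Its length $T$, counting the inputs, and its gain $\Gamma$ are $2^{O(\ell)}$. Every contiguous segment is a prefix times the inverse of a prefix, so it has norm at most $\Gamma^2$.

Use fixed-point numbers with $u$ fractional bits, and execute every step with error $O(2^{-u})$ per entry. At all times, the accumulated error is

$$O\bigl(T\Gamma^2\sqrt s\,2^{-u}\bigr).\tag{8}$$

Some $u=O(\ell)$ makes this smaller than $\min(\varepsilon/2,\gamma/8)$. All entries are then bounded by

$$\Delta=\Gamma^2(2K\|g\|+2)=2^{O(\ell)}.$$

The same bounds cover the executions in `Trace`. Thus $O(\ell)$ bits per entry suffice, and the output has error at most $\varepsilon$.

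*Memory.* We store four registers and $O(1)$ temporary blocks. We also store the seed, the anchors and a recursion stack of depth $O(K\log\ell)$. Each stack frame records a position, a register renaming, and whether the subprogram is reversed or transposed. Sketch entries and scalar coefficients are recomputed in $\ell^{O(1)}$ bits. □

### A.9 Proof of Theorem 4.10

*Proof.* Set $\varepsilon=2^{-b}$ and $K=\lceil C'\ell_0/b\rceil$ for a large absolute constant $C'$. Use coordinate blocks of size at most $\lceil d/K\rceil$. If $C$ is large relative to $C'$, then $K\log_2^2K\le\ell_0$, and so $\ell\le3\ell_0$.

The words used below have $w=O(\ell)$ bits, with a constant independent of $C'$. If $d/K\le C_0\ell$, the registers fit in the additional memory. Otherwise $s\le2d/K$, and a large $C'$ ensures $4sw\le db/2$. While computing output block $i$, we can therefore place the registers in cells outside that block. These cells may already hold parts of the answer, so they must be restored exactly.

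*Invertible steps.* Interpret each word as a multiple of $2^{-u}$ modulo $\Lambda=2^{w-u}$. For step $t$, read an independent uniform grid point $c_t\in[0,\Lambda)$ from the random bits. Represent the source entries by their values in $[c_t,c_t+\Lambda)$. Compute the increment to error $O(2^{-u})$ per entry, and add it to the target modulo $\Lambda$.

The increment is a deterministic function of $c_t$ and the source register, which the step does not change. Recomputing and subtracting it therefore inverts the step exactly. Additions of the rounded $\pm g_j$ are invertible too.

With forward passes, the formulas of A.8 produce the increment one entry at a time. With backward passes, take $B=0$ and let $A$ select $r$ columns at a time, at the weights $W_0+v$ and $W_0$. Each result is rounded and added directly into the target. A step costs $O(d)$ forward or $O(n/r)$ backward passes.

*Two runs.* From the same initial contents, and with the same $c_t$, consider the run of line 10 and a reference run that omits the inputs $\pm g_j$. Suppose that, at every step $t$, all source entries of the reference run are at distance more than $\Delta$ from $c_t$ modulo $\Lambda$.

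We claim that the difference between the runs is congruent to a real execution of line 10 from zero, with error $O(2^{-u})$ per entry and step. This holds initially. If it holds before a step, then A.8 bounds the entries of that real execution by $\Delta$. By the supposition, the representatives of the two source registers differ by exactly those entries. Linearity of the instruction extends the claim by one step. By (8), the final difference in $y_1$ is congruent to a vector within $\varepsilon$ of block $i$ of $x^*$.

The state of the reference run before step $t$ is independent of $c_t$. The supposition therefore fails with probability at most $3Ts\Delta/\Lambda$. Neither $T$ nor $\Delta$ depends on $\Lambda$. Choosing $\Lambda=2^{O(\ell)}$, with fresh points $c_t$ for each pair of runs, makes the total failure probability at most $\delta/4$.

*Output.* Clear the cells of block $i$ and put $\upsilon=2^{2-b}$. Perform the first run, add $\lfloor y_1/\upsilon\rfloor$ to these cells modulo $2^b$, and invert the run. Then perform the reference run, subtract the corresponding quantity, and invert that run. These operations are well defined because $\Lambda/\upsilon$ is a multiple of $2^b$. All borrowed bits are now restored.

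Read each output cell as a signed integer times $\upsilon$, with range $[-2,2)$. The two floors contribute less than $\upsilon$ to the difference. Since $\|x^*\|_\infty\le1$, no overflow occurs, and each entry has error at most $\upsilon+\varepsilon\le2^{3-b}$.

Diagonal entries for `Trace` are obtained by the same two runs, with a unit vector as input and one additional word for the difference. Lemma 4.8 gives the pass counts and the remaining failure probability. □

### A.10 Proof of Proposition 4.11

*Proof.* Let $f_0(X)=\frac12\|X-I\|_F^2$. Fix a smooth function $\chi$ on $[0,\infty)$ that is constant near 0, vanishes beyond $1/4$, and has $\chi'(1/8)\ne0$. Put

$$f_1(X)=f_0(X)+c\,n\,\chi\!\left(\frac{\|X-\frac98I\|_F}{\sqrt n}\right).$$

The Hessian of the added term has norm $O(c)$, independently of $n$. For a small absolute $c>0$, the eigenvalues of $\nabla^2f_1$ lie in $[1/2,3/2]$.

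The added term is supported within distance $\frac38\sqrt n$ of $I$. Every matrix of rank at most $n/2$ is at distance at least $\sqrt{n/2}$ from $I$. Hence the two losses agree in a neighborhood of every such matrix.

Finally, $\|\nabla f_1(I)\|_F=c\,|\chi'(1/8)|\sqrt n$. Since $\nabla f_1$ is $\frac32$-Lipschitz, the minimizer of $f_1$ is at distance $\Omega(\sqrt n)$ from $I$. □
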